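\documentclass[11pt, leqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newcommand\vep{\varepsilon}
\newcommand\bI{{\bf I}}
\newcommand\bX{{\bf X}}
\newcommand\mcA{{\mathcal A}}
\newcommand\mcB{{\mathcal B}}
\newcommand\mcE{{\mathcal E}}
\newcommand\mcF{{\mathcal F}}
\newcommand\mcG{{\mathcal G}}
\newcommand\mcH{{\mathcal H}}
\newcommand\mcM{{\mathcal M}}
\newcommand\mcS{{\mathcal S}}
\newcommand\mcT{{\mathcal T}}
\newcommand\mbR{{\mathbb R}}
\DeclareMathOperator{\BF}{BF}
\DeclareMathOperator{\LR}{LR}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\E}{E}

\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{example}{Example}

\begin{document}
\title{Instance Optimal Variable Selection in \\ High-Dimensional Function-on-Scalar Regression}
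\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Studies with functional outcomes must often find a few relevant predictors among exponentially many candidates. Existing theory gives conditions under which particular methods succeed, but it does not say how much power the curves contain, or whether that power can be reached when their covariance is unknown. Both questions are addressed here for Gaussian designs and outcomes in any real separable Hilbert space. An explicit procedure with no tuning parameters is presented, called SFS for \textit{Spectral Function-on-Scalar selection}. It is compared, at each individual model, with the best method that uses the inner products of the curves and is tailored to the true coefficients and covariance. It is shown that SFS matches this benchmark up to a factor $\exp(N^{1/2+o(1)})$ in the number of predictors, $I$, where $N$ is the sample size. The exponent $1/2$ is sharp: a uniformly best method exists when $\log I$ is above $\sqrt N$, and none exists when it is below. The largest attainable value of $N^{-1}\log I$ is also computed exactly, including for effects lying in directions where the covariance cannot be estimated.
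\end{abstract}

\section{Introduction}

When the outcome of a study is a curve or an image, each subject supplies far more information than a single number. In genetic studies, where the effects are weak and the candidate predictors are very numerous, one would like to turn all of that information into power. The obstacle is that the best way to weigh the features of a curve depends on the shapes of the effects and on the inverse of the error covariance operator. Neither is known, and the second cannot be estimated in full from $N$ curves. In this paper we present a method, \textit{Spectral Function-on-Scalar selection}, SFS, and use it to determine what this ignorance costs.

For the function-on-scalar linear model, Chen, Goldsmith and Ogden (2016) proposed pre-whitening to make use of the dependence within curves, with theory for a fixed number of predictors. Barber, Reimherr and Schill (2017) introduced the function-on-scalar lasso, FSL. Our starting point is Fan and Reimherr (2016), who showed that its adaptive version, AFSL, has a functional oracle property over any separable Hilbert space, with exponentially many predictors and the same rates as for scalar outcomes. Parodi and Reimherr (2018) and Mirshani and Reimherr (2021) added control of smoothness. These results are sufficient conditions. They leave open whether another method could handle vastly more predictors from the same curves.

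Sharp results are available for vector outcomes with white noise. Obozinski, Wainwright and Jordan (2011) found the threshold of the group lasso. Closest to us, Jin and Rao (2013) found the optimal value of $N^{-1}\log I$ when the dimension and the coefficients are fixed and the noise variance is known. With an unknown covariance and dimension comparable to $N$, regularized Hotelling tests have been optimized within ridge or spectral shrinkage families, at a fixed level and under a prior on the effect (Li et al., 2020; Robinson and Latimer, 2025). In information theory, universal decoders match a decoder that knows the channel (Feder and Lapidoth, 1998). For Gaussian channels they are built from an auxiliary model of the input given the output (Merhav, 1993; Huleihel and Merhav, 2015; see also Elkayam and Feder, 2026). We borrow that idea. The arguments in that literature rely on the channel having few parameters relative to the sample size, whereas ours has infinitely many. Our benchmark, a competitor who knows the truth but must respect a symmetry, is analogous to that of Orlitsky and Suresh (2015) for discrete distributions.

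This paper makes three contributions. (1) We prove a finite sample inequality which says that, model by model, SFS does as well as every method based on the inner products of the curves, up to an additive term of order about $\sqrt N$ in $\log I$. No prior, smoothness or alignment condition is placed on the effects. (2) We prove that no method can reduce this term, apart from logarithms. (3) We give a formula for the optimal value of $N^{-1}\log I$, with a strong converse. The main technical result is that the likelihood of the Gram matrix of the curves is captured by about $\sqrt N$ quadratic statistics. Its proof uses neither eigenvalue gaps nor local laws for random matrices.

Section 2 sets up the model and the benchmark, and Section 3 defines SFS. The main results are in Section 4, and Section 5 evaluates them in examples. Section 6 discusses their limits. The proofs are collected in the Appendix.

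\section{Background}

Let $\mcH$ be a real separable Hilbert space, of finite or infinite dimension. We observe
\begin{equation}\label{e:model}
Y_n=\sum_{i=1}^I X_{ni}\beta_i^\star+\vep_n,\qquad 1\le n\le N.
\end{equation}
The entries of $\bX=\{X_{ni}\}$ are independent standard normals. The errors are independent of $\bX$ and are i.i.d.\ centered Gaussian elements of $\mcH$ with covariance operator $C$. Let $\mcS=\{i:\beta_i^\star\ne0\}$ and $I_0=|\mcS|$, and write $\bX_\mcA$ for the columns indexed by a set $\mcA$.

By a \textit{model} we mean $\mcH$, $C$ and the list of nonzero coefficients. All of these may change with $N$. The nonzero coefficients are placed at uniformly random positions, which is no restriction for methods that treat the predictors symmetrically. A \textit{selector} $\psi$ is a possibly randomized map from the data to subsets of $\{1,\dots,I\}$, and we put $p_I(\psi)=P(\psi=\mcS)$.

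\begin{definition}
A selector is coordinate-free if it depends on the outcomes only through their Gram matrix $G=\{\langle Y_n,Y_{n'}\rangle\}$. For a given model, $p_I^\star$ is the supremum of $p_I(\psi)$ over all coordinate-free selectors.
\end{definition}

These are exactly the selectors that are unchanged by isometries of $\mcH$. The supremum is taken after the model is fixed, so the competitor may use the true coefficients and the true $C$, and may compute without limit.

\begin{example}
FSL and AFSL minimize $\frac12\sum_n\|Y_n-\sum_iX_{ni}\beta_i\|^2+\lambda\sum_iw_i\|\beta_i\|$. The minimization takes place in the span of the $Y_n$, so both are coordinate-free, even with the best possible $\lambda$. The same holds for SCAD, MCP and subset penalties on the $\|\beta_i\|$. It remains true if the curves are first truncated to their leading principal components, or pre-whitened by any function of their sample covariance.
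\end{example}

\begin{example}
Let $\dim\mcH<\infty$, and suppose that an arbitrary selector succeeds with probability at least $p$ at every rotation of a model. Applying it to randomly rotated outcomes gives a coordinate-free selector, so $p\le p_I^\star$. The benchmark can thus be beaten only by favoring some directions of $\mcH$ in advance, as a roughness penalty does.
\end{example}

\section{Spectral Function-on-Scalar Selection}

Write $G=U\Lambda U^\top$ with eigenvalues $\lambda_1\ge\dots\ge\lambda_N\ge0$. The signs of the eigenvectors, and the basis of the kernel, are chosen uniformly at random. In this basis a null predictor is white noise. SFS looks for predictors whose variances and correlations instead change along the spectrum.

For an $n\times s$ matrix $A$, the matrix Cauchy density is
\[
t(A)=\pi^{-ns/2}\prod_{j=1}^s\frac{\Gamma((n+j)/2)}{\Gamma(j/2)}\ \det(\bI+A^\top A)^{-(n+s)/2}.
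\]
Integrating out a column gives the same density with $s-1$ columns (Dawid, 1981). Let $\mcB$ range over the partitions of $\{1,\dots,N\}$ into intervals, which we call \textit{bins}. Let $A_b$ denote the rows of $A$ in the bin $b$. With $\phi$ the standard normal density, define
\[
q(A)=\sum_{\mcB}N^{1-|\mcB|}(1-N^{-1})^{N-|\mcB|}\prod_{b\in\mcB}t(A_b),
\qquad
\BF(\mcA)=\frac{q(U^\top\bX_\mcA)}{\phi(\bX_\mcA)},
\]
and $\BF(\emptyset)=1$. The weights sum to one, since they come from making each possible cut with probability $1/N$. This is a product partition model (Barry and Hartigan, 1992), and a recursion on the last cut computes $q$ from $O(N^2)$ determinants.

\begin{definition}
The SFS estimate $\hat\mcS$ is a maximizer of $\log\BF(\mcA)-|\mcA|\log(NI)$.
\end{definition}

If an upper bound on $I_0$ is known, the search can be limited to sets of at most that size without affecting any result below. The behavior of SFS is governed by the true predictors alone.

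\begin{theorem}\label{t:suff}
Outside an event of probability $O(1/N)$, we have $\hat\mcS=\mcS$ whenever
\begin{equation}\label{e:gain}
\log\frac{\BF(\mcS)}{\BF(\mcS\setminus\mcT)}>|\mcT|\log(NII_0)\qquad\text{for all nonempty }\mcT\subset\mcS.
\end{equation}
\end{theorem}

On the event $\hat\mcS=\mcS$, least squares on $\hat\mcS$ equals the oracle estimate. Hence the functional oracle property of Fan and Reimherr (2016) holds as soon as $p_I(\hat\mcS)\to1$.

\section{Instance Optimality}

We take $C$ to be injective, with eigenvalues $c_1\ge c_2\ge\dots$ and eigenfunctions $v_j$. Define
\[
\theta_j=c_j^{-1/2}\{\langle\beta_i^\star,v_j\rangle\}_{i\in\mcS}\in\mbR^{I_0},\qquad
\Theta=(\theta_1,\theta_2,\dots),\qquad
d=\min(\dim\mcH,2N),
\]
and let $L=\log(Nc_1/c_d)$.

\begin{assumption}\label{a:main}
We have $1\le I_0\le N$, and the following hold for a number $1\le\kappa\le N$.
\begin{enumerate}
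\item {\bf Signal to Noise:} $\|\Theta\|_{op}^2\le\kappa$.
\item {\bf Spectral Tail:} $\sum_{j>d}c_j\le\kappa Nc_d$.
\end{enumerate}
\end{assumption}

The first condition says that the predictors explain at most a fraction $\kappa/(1+\kappa)$ of the variance of any linear feature of the outcome. The second is empty if $\dim\mcH\le2N$. If $c_j\asymp j^{-\alpha}$ with $\alpha>1$, as for Brownian or Mat\'ern errors, it holds with a constant $\kappa$, and $L=O(\log N)$. There is no minimum signal condition. Our main result is the following.

\begin{theorem}[Instance optimality]\label{t:main}
There is an absolute constant $K$ such that, for every model satisfying Assumption \ref{a:main} and all $I\ge I_0$,
\[
p_I(\hat\mcS)\ge p_{I'}^\star-\frac KN
\qquad\text{whenever}\qquad
\log I'\ge\log I+KI_0^2\kappa^{5/2}L\sqrt N\log^4N.
\]
\end{theorem}

The term $\sqrt N$ cannot be avoided, even by selectors that are not coordinate-free.

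\begin{theorem}\label{t:lower}
Let $D=\lfloor\sqrt N/\log^2N\rfloor$ and $1\ll\log I\ll D$. For any selectors $\psi_N$ with outcomes in $\mbR^D$, there are models with $I_0=\kappa=1$ and $L\le\log(3N)$ such that
\[
p_I(\psi_N)\to0,\qquad\text{while}\qquad p^\star_{I^k}\to1\quad\text{for every fixed integer }k\ge1.
\]
\end{theorem}

To combine the two, call a sequence of selectors \textit{uniformly best} if
\[
\liminf_{N\to\infty}\big\{p_I(\psi_N)-p^\star_{\lceil I^{1+\epsilon}\rceil}\big\}\ge0
\]
for every $\epsilon>0$ and every sequence of models satisfying Assumption \ref{a:main} with $I_0\kappa L=N^{o(1)}$.

\begin{corollary}
If $\log I\ge N^{1/2+\eta}$ for some fixed $\eta>0$, then SFS is uniformly best. If $1\ll\log I\ll\sqrt N/\log^2N$, then no selector is uniformly best.
\end{corollary}

We next compute how large $I$ can be. Multiplying the inner product by a scalar changes neither SFS nor $p_I^\star$, so the following only needs to hold after such a rescaling, which may depend on $N$.

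\begin{assumption}\label{a:limit}
Assumption \ref{a:main} holds with $I_0$ and $\kappa$ fixed, and two limits exist.
\begin{enumerate}
\item {\bf Noise Spectrum:} $N^{-1}\sum_j\min(c_j,1)\delta_{c_j}$ converges weakly on $(0,\infty)$ to a finite measure $\min(c,1)\nu(dc)$, where $1<\nu(0,\infty)\le\infty$.
\item {\bf Signal Spectrum:} $\sum_j\theta_j\theta_j^\top\delta_{c_j}$ converges weakly on $[0,\infty]$ to a matrix valued measure $\Xi$.
\end{enumerate}
\end{assumption}

The condition $\nu(0,\infty)>1$ means that the outcome has more dimensions than there are subjects. Let $\mu$ be the probability measure on $[0,\infty)$ whose Stieltjes transform $m(z)=\int(\lambda-z)^{-1}d\mu(\lambda)$ solves the Marchenko--Pastur equation
\begin{equation}\label{e:mp}
1+zm=\int\tau\,d\nu,\qquad \tau=\tau(c)=\frac{cm}{1+cm},\qquad\tau(\infty)=1.
\end{equation}
Evaluating $m$ at $\lambda+i0$, define the $I_0\times I_0$ matrix
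\[
Q(\lambda)=\Big(\bI+\int\bar\tau\,d\Xi\Big)\Big(\bI+\int|\tau|^2d\Xi\Big)^{-1}\Big(\bI+\int\tau\,d\Xi\Big),
\]
and set
\[
J^\star=\min_{\emptyset\ne\mcT\subset\mcS}\ \frac1{2|\mcT|}\int\log\det Q_{\mcT\mcT}(\lambda)\,d\mu(\lambda).
\]

\begin{theorem}[Exact exponent]\label{t:exp}
Let Assumption \ref{a:limit} hold.
\begin{enumerate}
\item If $\limsup N^{-1}\log I<J^\star$, then $p_I(\hat\mcS)\to1$.
\item If $\liminf N^{-1}\log I>J^\star$, then $p_I^\star\to0$.
\end{enumerate}
\end{theorem}

\section{Examples}

\begin{example}[Polynomial Decay]
Let $c_j=j^{-\alpha}$ with $\alpha>1$. After rescaling by $N^\alpha$, $\nu$ is the image of Lebesgue measure under $x\mapsto x^{-\alpha}$. For fixed coefficients in the range of $C^{1/2}$, the measure $\Xi$ sits at infinity, and
\[
J^\star=\min_\mcT\frac1{2|\mcT|}\log\det\big(\bI+\{\langle C^{-1/2}\beta_i^\star,C^{-1/2}\beta_{i'}^\star\rangle\}_{i,i'\in\mcT}\big).
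\]
This is the formula of Jin and Rao (2013) for perfectly whitened curves.

Now take a single rapidly oscillating effect, $\beta^\star=\sqrt{bc_j}\,v_j$ with $j=\lfloor xN\rfloor$ and $b,x>0$. Then
\[
J^\star=\frac12\int\log\frac{|1+b\tau(x^{-\alpha})|^2}{1+b|\tau(x^{-\alpha})|^2}\,d\mu .
\]
This is less than $\frac12\log(1+b)$ by Cauchy--Schwarz, so perfect whitening is out of reach. It is positive by Jensen's inequality, since the probability measure $\Pi$ of Appendix \ref{s:exp} differs from $\mu$. Here $N\|\beta^\star\|^2\to0$ on the original scale, so the minimum signal condition for AFSL fails already at $I=2$. SFS still handles exponentially many predictors.
\end{example}

\begin{example}[White Noise]
Let $C=\bI$, $\dim\mcH\sim\gamma N$ with $\gamma>1$, $I_0=1$ and $\|\beta^\star\|^2=b<\sqrt\gamma$. The support of $\mu$ is traced by $\lambda=\gamma+1-2\sqrt\gamma\cos\varphi$, with $\tau(1)=\gamma^{-1/2}e^{i\varphi}$. Integration gives $2\int\mathrm{Re}\,\tau^n\,d\mu=\gamma^{-n}-\gamma^{1-n}1_{n\ge2}$. Expanding the logarithm yields
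\[
J^\star=\tfrac12\{b-\gamma\log(1+b/\gamma)\}.
\]
\end{example}

\begin{example}[Weak Effects of Fixed Shape]
SFS can also be optimal far below $\log I=\sqrt N$. Fix $C$ and $I_0$, and let $\beta_i^\star=b_N\gamma_i$ with fixed $\gamma_i$ in the range of $C^{1/2}$ and $\log N\ll Nb_N^2\ll N$. The log likelihood ratio of $\bX_\mcA$ given all of $Y$, for $\mcA\subset\mcS$, has variance $O(Nb_N^2)$ and mean asymptotic to
\[
\tfrac12Nb_N^2\sum_{i\in\mcA}\|C^{-1/2}\gamma_i\|^2.
\]
By Markov's inequality it bounds $\log\BF(\mcA)$ from above, up to $\log N$.

For a lower bound use the bins $\{1,\dots,n\}$ and $\{n+1,\dots,N\}$, with $n$ fixed and $c_n>c_{n+1}$. By \eqref{e:cauchy} the second contributes at least $-O_P(\log N)$. By consistency of the leading principal components, the first contributes
\[
\tfrac12Nb_N^2\Big\{\sum_{i\in\mcA}\sum_{j\le n}\langle\gamma_i,v_j\rangle^2/c_j+o_P(1)\Big\}.
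\]
The bounds meet as $n$ increases. So, by Theorem \ref{t:suff}, SFS succeeds when $\log I$ is at most $1-\epsilon$ times $\frac12N\min_{i\in\mcS}\|C^{-1/2}\beta_i^\star\|^2$. By \eqref{e:conv} with $Y$ in place of $G$, every selector fails at $1+\epsilon$ times this value, coordinate-free or not.
\end{example}

\section{Conclusion and Future Work}

We have shown that one explicit method extracts essentially all of the power available to coordinate-free selection with functional outcomes. The price of not knowing the model is about $\sqrt N$ in $\log I$, which is roughly the number of principal components that $N$ curves can tell apart.

The results have limits. They concern independent Gaussian predictors, so they do not contain the fixed design theory for AFSL, and correlated markers would need new arguments. SFS runs in polynomial time only when the number of true predictors is bounded. The powers of $I_0$, $\kappa$ and $\log N$ in Theorem \ref{t:main} have not been optimized, and we have not studied performance at small $N$. Finally, SFS can be run with any inner product, including a Sobolev one, but the benchmark does not cover methods that combine two inner products. It would be interesting to find the best method in that larger class.

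\appendix
\section{Proofs}

We prove the four theorems in order. Most of the work is in the lemmas for Theorem \ref{t:main}, which are used again for Theorem \ref{t:exp}. For matrices, $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ are the operator, Frobenius and nuclear norms, $\langle\cdot,\cdot\rangle$ is the trace inner product, and $W^+$ is the pseudoinverse. Until Section \ref{s:exp}, the symbols $\lesssim$ and $O(\cdot)$ hide absolute constants.

\subsection{Proof of Theorem \ref{t:suff}}

Let $\mcT\subset\mcS$, and let $\mcF$ be a nonempty set of null predictors. The matrix $U^\top\bX_\mcF$ is standard normal and independent of $(U,\bX_\mcS)$. Since $q$ is consistent under deletion of columns, the ratio $\BF((\mcS\setminus\mcT)\cup\mcF)/\BF(\mcS\setminus\mcT)$ has mean one. By Markov's inequality, all of these ratios are less than $I_0^{|\mcT|}(NI)^{|\mcF|}$, except with probability at most
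\[
\sum_\mcT I_0^{-|\mcT|}\sum_{\mcF\ne\emptyset}(NI)^{-|\mcF|}\le e(e^{1/N}-1).
\]
Adding null predictors to $\mcS\setminus\mcT$ then raises the SFS criterion by less than $|\mcT|\log I_0$. In particular, adding them to $\mcS$ lowers it. Under \eqref{e:gain}, restoring a nonempty $\mcT$ raises it by more than $|\mcT|\log I_0$. So $\mcS$ is the unique maximizer. \qed

\subsection{Theorem \ref{t:main}: Preliminary}

Write $X=\bX_\mcS$, and put
\[
M=\kappa^3N,\qquad\omega=1/(K_0\kappa),
\]
where $K_0$ is a large absolute constant. Regard $Y$ as a matrix with $N$ rows in the basis $\{v_j\}$, and split it after column $d$ as $Y=(Y_h,Y_t)$. Then
\[
Y_h=\tilde ZC_h^{1/2},\qquad\tilde Z=Z+X\Theta_h,\qquad G=W+G_t,
\]
where $Z$ is standard normal, $W=Y_hY_h^\top$ and $G_t=Y_tY_t^\top$. If $\dim\mcH\le2N$ then $G_t=0$. Given $Y$, the rows of $X$ are independent Gaussians with covariance $\Psi=(\bI+\Theta\Theta^\top)^{-1}\succeq(1+\kappa)^{-1}\bI$.

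\begin{lemma}\label{l:event}
There is an event $\mcE$ of probability $1-O(1/N)$ on which
\[
\|X\|+\|\E(X\mid Y)\|+\|Z\|\lesssim\sqrt N,\qquad\|\tilde Z\|^2\lesssim\kappa N,\qquad\|GW^+\|\lesssim\kappa,
\]
and every positive eigenvalue of $G$ satisfies $c_dN^{-3}\le\lambda_k\lesssim\kappa Nc_1$.
\end{lemma}
\begin{proof}
The first two bounds are standard for Gaussian matrices (Vershynin, 2018). The rows of $\tilde Z$ are i.i.d.\ with covariance at least $\bI$, so its singular values dominate those of a standard normal matrix of the same size. The smallest of these is at least $N^{-3/2}$ with probability $1-O(1/N)$, by Edelman (1988) applied to a square submatrix. If $d=2N$ it is $\gtrsim\sqrt N$, so that $W\succeq c_d\tilde Z\tilde Z^\top\gtrsim Nc_d\bI$. Chevet's inequality and Gaussian concentration give $\|G_t\|\lesssim\sum_{j>d}c_j+\kappa Nc_d\lesssim\kappa Nc_d$. The remaining claims follow.
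\end{proof}

\noindent{\bf The conditional law of the eigenvectors.}
Condition on $(X,Y_t,\Lambda)$. Define a \textit{reference measure} for $(U,Y_h)$ as follows. Take $U$ from Haar measure and put $W=U\Lambda U^\top-G_t$. Then take $Y_h$ uniformly from the fiber $\{y:yy^\top=W\}$, which is an orbit of $O(d)$ acting on the right. If $\dim\mcH>2N$, keep only those $U$ for which $W\succ0$. With respect to this measure, $(U,Y_h)$ has density proportional to $\rho(Y_h)$, where
\[
\rho(y)=\det(yy^\top)^a\exp\big(-\tfrac12\|yC_h^{-1/2}-X\Theta_h\|_F^2\big).
\]
If $\dim\mcH>2N$ then $a=(d-N-1)/2$. This follows from the Wishart Jacobian, the translation $W\mapsto W+G_t$, and the invariance of $dG$ under conjugation. Otherwise $a=0$ and the determinant is omitted, by the invariance of Lebesgue measure under left and right rotations.

For positive semidefinite $W_0,W_1$ with the same range, let
\[
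T(W_1,W_0)=\{\bI+(W_1-W_0)W_0^+\}^{1/2}
\]
be the principal root. It satisfies $TW_0T^\top=W_1$ and $T(W_0,W_1)=T(W_1,W_0)^{-1}$. Left multiplication by $T$ commutes with $O(d)$, so it carries the uniform law on the fiber of $W_0$ to that on the fiber of $W_1$.

In the next two lemmas we express all matrices in the basis $U$, so that $G=\Lambda$. Let $F=a\bI-\frac12Z\tilde Z^\top$, and let $H$ be the symmetric part of $FW^+$. Say that a symmetric matrix $\Delta$ has \textit{size} $\delta$ if it is supported on the range of $\Lambda$ and $\|\Delta\Lambda^+\|\le\delta$.

\begin{lemma}\label{l:deriv}
On $\mcE$, let $\bar\Delta$ and a smooth path $\Delta_x$ all have size $\delta\le2\omega$. Put
\[
P_x=T(W+\Delta_x,W+\bar\Delta)\,T(W+\bar\Delta,W).
\]
Then
\[
\frac d{dx}\log\rho(P_xY_h)=\langle H,\dot\Delta_x\rangle+O\big(M\delta\|\dot\Delta_x\Lambda^+\|_*\big).
\]
\end{lemma}
\begin{proof}
We have $\Delta W^+=(\Delta\Lambda^+)(\Lambda W^+)$ and $\|\Lambda W^+\|\lesssim\kappa$. Also $\kappa\delta\le2/K_0$ is small, and $(W+\bar\Delta)^+=W^+(\bI+\bar\Delta W^+)^{-1}$. The power series of the square root therefore gives
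\[
\|P_x-\bI\|\lesssim\kappa\delta,\qquad\|\dot P_x-\tfrac12\dot\Delta_xW^+\|_*\lesssim\kappa\delta\|\dot\Delta_xW^+\|_*.
\]
Up to a constant, $\log\rho(PY_h)=2a\log\det P-\frac12\|Z+(P-\bI)\tilde Z\|_F^2$. Its derivative is
\[
\big\langle\dot P,\ 2aP^{-\top}-Z\tilde Z^\top-(P-\bI)\tilde Z\tilde Z^\top\big\rangle
=\langle\dot\Delta W^+,F\rangle+O(\kappa^2N\delta\|\dot\Delta W^+\|_*).
\]
Finally, $\langle\dot\Delta W^+,F\rangle=\langle H,\dot\Delta\rangle$ and $\|\dot\Delta W^+\|_*\lesssim\kappa\|\dot\Delta\Lambda^+\|_*$.
\end{proof}

Divide the indices into \textit{blocks}. One block is the kernel of $G$. The others are the sets $\{k:\ell\le\lambda_k<e^\omega\ell\}$, where $\ell=Ne^{j\omega}$ and $j$ is an integer. Inside a positive block we use \textit{block units}: $\lambda_k$ stands for $\lambda_k/\ell$ and $H$ stands for $\ell H$. In these units the block has width at most $2\omega$. On $\mcE$, every unit vector $u$ supported on the block satisfies
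\begin{equation}\label{e:Hbound}
|u^\top Hu|\lesssim\kappa^2N\lesssim\omega M.
\end{equation}
For a bin $b$ inside a block, let $n_b$ be its cardinality. Let $\delta_b$ be the range of $\{\lambda_k:k\in b\}$, and let $o_b$ be the range of the eigenvalues of the submatrix $H_{bb}$. In the kernel put $\delta_b=o_b=0$. The next lemma controls $o_b$ by just two diagonal entries of $H$.

\begin{lemma}\label{l:swap}
Let $\sigma_k=H_{kk}+K_1M\lambda_k$, with $K_1$ a large absolute constant. With probability $1-O(1/N)$ the following holds for all bins $b$ and indices $k<\min b\le\max b<l$ in a common positive block. If the eigenvalues in $b$ are at distance at least $r>0$ from $\lambda_k$ and $\lambda_l$, and $r\ge4\delta_b$, then
\[
o_b\le4(\sigma_k-\sigma_l)+O\Big(\frac{n_b+\log N}r\Big).
\]
\end{lemma}
\begin{proof}
Fix $b$, an index $k\notin b$ in the same block, a unit vector $u$ supported on $b$, and a sign. Let $O$ be the reflection that exchanges $u$ and $\pm e_k$, and put $\Delta=O\Lambda O^\top-\Lambda$. The map
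\[
(U,Y_h)\mapsto(UO,\ T(W+\Delta,W)Y_h)
\]
preserves the reference measure wherever it is defined. So the ratio of $\rho$ at the image to $\rho(Y_h)$, taken to be zero elsewhere, has expectation at most one. The matrix $\Delta$ has rank at most two and size at most $2\omega$. On $\mcE$, Lemma \ref{l:deriv} with $\bar\Delta=0$ and $\Delta_x=x\Delta$ shows that the logarithm of the ratio is $\langle H,\Delta\rangle+O(M\|\Delta\|^2)$.

For each $b$ fix a $1/4$-net of its unit sphere with at most $9^{n_b}$ points. By Markov's inequality and a union bound, with probability $1-O(1/N)$,
\begin{equation}\label{e:swap}
\langle H,\Delta\rangle\le O(n_b+\log N+M\|\Delta\|^2)
\end{equation}
for all $b$, $k$, signs and net points.

Let $\lambda_u=u^\top\Lambda u$ and $w=\Lambda u-\lambda_uu$. Then $w$ is supported on $b$, orthogonal to $u$, and of length at most $\delta_b/2$. Hence $|2u^\top Hw|\le o_b\delta_b/2$. A direct calculation gives
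\[
\Delta=(\lambda_k-\lambda_u)(uu^\top-e_ke_k^\top)-(uw^\top+wu^\top)\pm(e_kw^\top+we_k^\top).
\]
For $k$ as in the lemma we have $\lambda_k-\lambda_u\ge r$ and $\|\Delta\|\lesssim\lambda_k-\lambda_u$. Averaging \eqref{e:swap} over the sign removes the last term of $\Delta$, and leaves
\[
u^\top Hu-H_{kk}\le K_1M(\lambda_k-\lambda_l)/2+\frac{o_b\delta_b/2+O(n_b+\log N)}r.
\]
Using $l$ in place of $k$ gives the same bound for $H_{ll}-u^\top Hu$. So the range of $u^\top Hu$ over the net is at most $\sigma_k-\sigma_l+o_b/4+O((n_b+\log N)/r)$. The operator norm of a symmetric matrix is at most twice the maximum absolute value of its quadratic form over a $1/4$-net. Thus $o_b$ is at most twice this range, and the claim follows.
\end{proof}

The next lemma is a redundancy bound of the kind used in universal coding.

\begin{lemma}\label{l:cauchy}
Let $A$ and $B$ be $n\times s$ matrices of norm $O(\sqrt N)$, with $n,s\le N$. Let $\phi_\Psi$ be the centered Gaussian density with independent rows of covariance $\Psi\succeq(1+\kappa)^{-1}\bI$. If $O$ is uniform on $SO(n)$, then
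\[
\E\,\phi_\Psi(A-OB)\le e^{O(\kappa s^2\log N)}\,t(A).
\]
\end{lemma}
\begin{proof}
If $n<s$, then $\phi_\Psi\le(1+\kappa)^{s^2}$ and $t(A)\ge e^{-O(s^2\log N)}$, which suffices. So let $n\ge s$. Maximizing over $\Sigma$ gives
\[
\phi_\Sigma(A)e^{-\tr\Sigma^{-1}/2}\le\{n/(2\pi e)\}^{ns/2}\det(\bI+A^\top A)^{-n/2}.
\]
Since $\Gamma((n+j)/2)\gtrsim(n/2e)^{n/2}$ for $j\ge1$, every $\Sigma\succ0$ satisfies
\begin{equation}\label{e:cauchy}
\phi_\Sigma(A)\le e^{\tr\Sigma^{-1}/2+O(s^2\log N)}\,t(A).
\end{equation}

Let $Z'$ be an $n\times s$ standard normal matrix, with Gram--Schmidt factorization $Z'=VR$. The frame $V$ is uniform and independent of $R$. The upper triangular entries of $R$ are independent: normal off the diagonal and $\chi_n,\dots,\chi_{n-s+1}$ on it. With probability at least $e^{-O(s^2\log N)}$ they are all within $N^{-4}$ of the entries of $\sqrt n\,\bI$. In that case $Z'(B^\top B/n)^{1/2}$ is within Frobenius distance $O(N^{-3})$ of $V(B^\top B)^{1/2}$, while $\log\phi_\Psi(A-\cdot)$ has gradient $O(N^2)$ in this region. Therefore
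\[
\phi_{\Psi+B^\top B/n}(A)=\E\,\phi_\Psi\big(A-Z'(B^\top B/n)^{1/2}\big)
\ge e^{-O(s^2\log N)}\E\,\phi_\Psi\big(A-V(B^\top B)^{1/2}\big).
\]
The last expectation is the average of $\phi_\Psi(A-OB)$ over $O(n)$, which is at least half the average over $SO(n)$. Now apply \eqref{e:cauchy}.
\end{proof}

Fix a nonempty $\mcA\subset\mcS$, and let $s=|\mcA|$ and $A=U^\top\bX_\mcA$. By rotation invariance, $U$ is independent of $(A,\Lambda)$. The density of $\bX_\mcA$ given $G$, divided by $\phi$, is therefore
\[
\LR(\mcA)=p(A\mid\Lambda)/\phi(A),
\]
where $p(\cdot\mid\Lambda)$ is the true conditional density of $A$. We put $\LR(\emptyset)=1$.

Call a family $\mcB$ of disjoint bins \textit{admissible} if each of its bins lies in a block. Let $n_0$ be the number of indices that it does not cover, and put
\[
g_b=\delta_b\big(o_b+M\max_{b'\in\mcB}\delta_{b'}\big).
\]
The following is the key estimate. It holds simultaneously over $\mcB$, so that $\mcB$ can later be chosen using the unobserved matrix $H$.

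\begin{lemma}\label{l:key}
With probability $1-O(1/N)$, every admissible $\mcB$ satisfies
\[
\log p(A\mid\Lambda)\le\sum_{b\in\mcB}\log t(A_b)+sn_0\log(1+\kappa)
+O\Big(\kappa s^2(|\mcB|+1)\log N+s\sum_{b\in\mcB}\frac{g_b^2}{n_b}\Big).
\]
\end{lemma}
\begin{proof}
Fix a family $\mcB$ and an integer $j\ge1$. Let $\mcE'$ be the part of $\mcE$ on which $\mcB$ is admissible and $s\sum g_b^2/n_b\le j$. Put $\mcG=\prod_bSO(n_b)$ and $t_\mcB(A)=\prod_bt(A_b)$, which is $\mcG$-invariant. For $x,y>0$ define
\[
V=\{A:p(A\mid\Lambda)>e^{x+y}t_\mcB(A)\}.
\]
Let $f(A)$ be the Haar measure of $\{O\in\mcG:O^\top A\in V\}$, and let $V'=\{f>e^{-x}\}$. The set $V'$ is invariant, and
\[
\int_{V'}t_\mcB\le e^x\int f\,t_\mcB=e^x\int_Vt_\mcB\le e^{-y}.
\]
We bound the probabilities of $V'$ and of $V\setminus V'$ separately.

\textit{The set $V'$.} Given $(Y,U)$, the rows of $A$ are independent Gaussians with covariance $\Psi_{\mcA\mcA}$. To integrate their density over the invariant set $V'\cap\{\|A\|\lesssim\sqrt N\}$, we may first average it over $\mcG$. Apply Lemma \ref{l:cauchy} in each bin, and bound the density of each uncovered row by $(1+\kappa)^s$. This gives
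\begin{equation}\label{e:part1}
P(\mcE',A\in V')\le e^{y_0-y},\qquad y_0=sn_0\log(1+\kappa)+O(\kappa s^2|\mcB|\log N).
\end{equation}

\textit{The set $V\setminus V'$.} Condition on $(X,Y_t,\Lambda)$, with $\mcB$ admissible. Form $\bar\Lambda$ by raising the eigenvalues in each bin to their maximum, and put
\[
\bar W=U\bar\Lambda U^\top-G_t,\qquad\bar Y=T(\bar W,W)Y_h.
\]
The pair $(U,\bar Y)$ determines $Y_h$. Under the reference measure, $\bar Y$ is uniform on the fiber of $\bar W$, and $\bar W$ is unchanged by $U\mapsto UO$ for $O\in\mcG$. So, given the \textit{orbit} $(U\mcG,\bar Y)$, the position $O$ in that orbit has density proportional to $\rho$ with respect to Haar measure on $\mcG$.

Consider an orbit that meets $\mcE'$, and take a point of $\mcE'$ as its origin $O=\bI$. Apply Lemma \ref{l:deriv} with $\bar\Delta=\bar\Lambda-\Lambda$ and $\Delta=O\Lambda O^\top-\Lambda$, which have size $\max_b\delta_b$ throughout $\mcG$. Moving $O$ in the direction $O\Omega$, with $\Omega$ skew-symmetric, gives $\dot\Delta=O(\Omega\Lambda-\Lambda\Omega)O^\top$. The part of $\dot\Delta$ in the bin $b$ has trace zero and, in block units, nuclear norm at most $\delta_b\|\Omega_b\|_*$. At every point of the orbit, the derivative in this direction thus satisfies
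\begin{equation}\label{e:lip}
|\partial_\Omega\log\rho|\lesssim\sum_bg_b\|\Omega_b\|_*.
\end{equation}

At position $O$ the matrix $A$ has become $O^\top A$. For events depending only on $O^\top A$, we may replace $\rho(O)$ by its average $\bar\rho(O)$ over left multiplication by the stabilizer of $A$ in $\mcG$. The bound \eqref{e:lip} still holds for $\bar\rho$. Let $P_b$ project onto the orthogonal complement of the columns of $(O^\top A)_b$. The direction $P_b\Omega_bP_b$ does not change $O^\top A$, and so does not change $\bar\rho$. The remainder $\Omega_b-P_b\Omega_bP_b$ has rank at most $2s$ and Frobenius norm at most $\|\Omega_b\|_F$. Hence
\[
|\partial_\Omega\log\bar\rho|\lesssim\sqrt s\sum_bg_b\|\Omega_b\|_F\le\Big(j\sum_bn_b\|\Omega_b\|_F^2\Big)^{1/2}.
\]
Haar measure on $SO(n)$ satisfies a logarithmic Sobolev inequality with constant $O(1/n)$ in the Frobenius metric (Meckes, 2019, Chapter 5). Tensorization and Herbst's argument then give
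\[
\int\bar\rho^2\le\exp\Big(2\int\log\bar\rho+O(j)\Big)\le e^{2K_2j}\Big(\int\bar\rho\Big)^2
\]
for an absolute constant $K_2$. By Cauchy--Schwarz, the conditional probability of $V$ on this orbit is at most $e^{K_2j}f^{1/2}$. Since $f$ is constant on orbits,
\begin{equation}\label{e:part2}
P(\mcE',A\in V\setminus V')\le e^{K_2j-x/2}.
\end{equation}

To finish, let $z=j+(3|\mcB|+1)\log N$, and take $x=2K_2j+2z$ and $y=y_0+z$. By \eqref{e:part1} and \eqref{e:part2}, $P(\mcE',A\in V)\le2e^{-z}$. There are at most $N^{2k}$ families of $k$ bins, so these probabilities sum to $O(1/N)$ over all $\mcB$ and $j$. For each admissible $\mcB$, use the smallest $j$ for which $\mcE'$ holds.
\end{proof}

\subsection{Theorem \ref{t:main}: Proof}

The first two steps construct a partition with about $\sqrt N$ bins for which Lemma \ref{l:key} loses little. The last two compare SFS with an arbitrary competitor. \\

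\noindent{\bf Step 1 Stretches:}
Fix a positive block and a level $v>0$. Let $k$ be the first index of the block, and let $l$ be the last index in the block with $\sigma_l\ge\sigma_k-v$. Call $\{k,\dots,l\}$ a \textit{stretch}, and repeat from $l+1$. The value of $\sigma$ falls by more than $v$ from the start of one stretch to the start of the next. By \eqref{e:Hbound}, the range of $\sigma$ on the block is $O(\omega M)$. So on $\mcE$ the block splits into
\begin{equation}\label{e:stretch}
1+O(\omega M/v)\ \text{ stretches, each with }\sigma_k-\sigma_l\le v.
\end{equation}

\noindent{\bf Step 2 The partition:}
We mark points in each positive block. First mark a grid of spacing $M^{-1/2}$. Then, for each power of two $1\le m\le2N$, form the stretches at level $v=\sqrt{Mm}$. There are $O(\omega\sqrt{M/m})$ of them, because $\omega\sqrt{M/m}\gtrsim1$. For each stretch mark $\lambda_k$, $\lambda_l$, and the points $\lambda_k-r_j$ and $\lambda_l+r_j$, where
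\[
r_j=M^{-1}\{1+1/(4\sqrt m)\}^j
\]
and $j=0,1,\dots$ runs until $r_j\ge1$. This uses $O(\sqrt m\log N)$ marks per stretch, and so $O(\omega\sqrt M\log^2N)$ marks per block.

The eigenvalues in a block that lie strictly between consecutive marks form a bin. An eigenvalue at a mark is a bin by itself, and the kernel is one bin. By Lemma \ref{l:event} there are $O(L/\omega)$ occupied blocks, so this partition $\mcB$ has
\[
|\mcB|\lesssim L\sqrt M\log^2N.
\]

We claim that $g_b^2/n_b\lesssim\log^2N$ for every bin. All $\delta_b\le M^{-1/2}$, so $g_b\le\delta_bo_b+1$. If $\delta_b\le1/M$, the claim follows from \eqref{e:Hbound}. Otherwise choose $m$ with $m/2<n_b\le m$. The bin lies strictly inside one stretch of level $\sqrt{Mm}$. By the choice of the $r_j$, its distance $r$ from the two ends satisfies $\delta_b\le r/(4\sqrt m)$. Lemma \ref{l:swap} gives
\[
\delta_bo_b\lesssim M^{-1/2}\sqrt{Mm}+\frac{m+\log N}{\sqrt m}\lesssim\sqrt{n_b}\log N,
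\]
which proves the claim.

The weight of $\mcB$ in $q$ is at least $e^{-1}N^{-|\mcB|}$. Lemma \ref{l:key} with $\mcA=\mcS$ and $n_0=0$ now shows that, with probability $1-O(1/N)$,
\begin{equation}\label{e:red}
\log\LR(\mcS)\le\log\BF(\mcS)+R,\qquad R=O\big(I_0^2\kappa^{5/2}L\sqrt N\log^4N\big).
\end{equation}

\noindent{\bf Step 3 A bound for every competitor:}
This is the standard information density converse; compare Scarlett and Cevher (2017). Let $\psi$ be coordinate-free with $I'$ predictors. For nonempty $\mcT\subset\mcS$ put
\[
\iota_\mcT=\log\LR(\mcS)-\log\LR(\mcS\setminus\mcT).
\]
Let $P_\mcT$ be the law obtained by replacing $\bX_\mcT$ with fresh normal columns, leaving $G$ unchanged. As laws of the positions, $\bX$ and $G$, we have $dP/dP_\mcT=e^{\iota_\mcT}$. Under $P_\mcT$, given the data and the positions of $\mcS\setminus\mcT$, the set $\mcT$ is uniform over $\binom{I'-I_0+|\mcT|}{|\mcT|}\ge(I'/I_0)^{|\mcT|}$ possibilities. So for every $x$,
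\begin{equation}\label{e:conv}
P(\psi=\mcS,\ \iota_\mcT\le x)\le e^x(I_0/I')^{|\mcT|}.
\end{equation}
Taking $x=|\mcT|\log\{I'/(NI_0^2)\}$ and summing over $\mcT$ gives
\begin{equation}\label{e:conv2}
p_{I'}^\star\le P\Big(\iota_\mcT>|\mcT|\log\frac{I'}{NI_0^2}\text{ for all }\mcT\ne\emptyset\Big)+O(1/N).
\end{equation}

\noindent{\bf Step 4 Comparison:}
The event in \eqref{e:conv2} involves only $(X,G)$, whose law does not depend on the number of predictors. Each ratio $\BF(\mcS\setminus\mcT)/\LR(\mcS\setminus\mcT)$ has mean one. With probability $1-O(1/N)$ it is therefore at most $(NI_0)^{|\mcT|}$ for all nonempty $\mcT$. On this event, \eqref{e:red} and the event in \eqref{e:conv2} together give
\[
\log\frac{\BF(\mcS)}{\BF(\mcS\setminus\mcT)}>|\mcT|\log\frac{I'}{N^2I_0^3}-R.
\]
This implies \eqref{e:gain} once $I'\ge N^3I_0^4e^RI$. Theorem \ref{t:suff} completes the proof. \qed

\subsection{Proof of Theorem \ref{t:lower}}

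Let $r=\lfloor D^{1/4}\log^{3/4}I\rfloor$, so that $r^2/D\ll\log I\ll r$. Let $\Sigma$ be diagonal with entries $\gamma_k=2-k/D$, $1\le k\le D$. Draw a uniform subset $\mcM\subset\{1,\dots,D\}$ of size $r$. Let $\vartheta$ have independent symmetric entries $\pm N^{-1/2}$ on $\mcM$, and zeros elsewhere. Put
\[
\beta^\star=\Sigma^{1/2}\vartheta,\qquad C=\Sigma-\beta^\star\beta^{\star\top}.
\]
Since $\|\vartheta\|^2=r/N\to0$, these models have $\kappa=1$ and $L\le\log(3N)$ for large $N$. In all of them the rows of $Y$ are $N(0,\Sigma)$. Given $Y$, the true predictor is $N(Y\xi,(1-r/N)\bI)$, where $\xi=\Sigma^{-1/2}\vartheta$. \\

\noindent{\bf Step 1 Any fixed selector fails:}
We use the second moment method. Let $P_0$ be the law under which $\bX$ and $Y$ are independent. Let $L_i$ be the likelihood ratio for $\mcS=\{i\}$, averaged over $\vartheta$. For an independent copy $\vartheta'$, Mehler's formula gives
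\[
\E_0L_i^2=\E(1-\vartheta^\top\vartheta')^{-N}\le\E e^{2|\mcM\cap\mcM'|}\le e^{7r^2/D}.
\]
The last step compares the hypergeometric law with the binomial (Hoeffding, 1963). By Cauchy--Schwarz, the average of $p_I(\psi_N)$ over $\vartheta$ is
\[
I^{-1}\sum_i\E_0\big[L_i1\{\psi_N=\{i\}\}\big]\le(e^{7r^2/D}/I)^{1/2}\to0.
\]

\noindent{\bf Step 2 A tailored selector succeeds:}
We first show that all $D$ principal components are resolved, by a relative perturbation argument as in Jirak and Wahl (2023). Let $\hat\Sigma=Y^\top Y/N$, with eigenvectors $\hat v_k$. With probability tending to one, every entry of $\hat\Sigma-\Sigma$ is $O(\sqrt{\log N/N})$. On each circle $|z-\gamma_k|=1/(2D)$ we then have
\[
\big\||\Sigma-z|^{-1/2}(\hat\Sigma-\Sigma)|\Sigma-z|^{-1/2}\big\|_F\lesssim\sqrt{\frac{\log N}N}\,D\log D\to0.
\]
By the Neumann series, each circle encloses exactly one eigenvalue of $\hat\Sigma$, and the two resolvents differ by $o(D)$ on it. Contour integration gives $\hat v_k\hat v_k^\top=e_ke_k^\top+o(1)$ in operator norm, uniformly in $k$. Also $\lambda_k\ge(1-o(1))N$ for $k\le D$.

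The sum $\sum_{k\in\mcM}(\hat v_k^\top\xi)^2$ is at most $\|\xi\|^2$, and its mean over the signs of $\vartheta$ is at least $(1-o(1))\|\xi\|^2$. So it equals $(1-o_P(1))\|\xi\|^2$, where $\|\xi\|^2\ge r/(2N)$.

Let $u_k$ be the columns of $U$, and select the predictor $i$ that maximizes $\sum_{k\in\mcM}(u_k^\top\bX_{\{i\}})^2$. This rule is coordinate-free. Since $u_k^\top Y\xi=\pm\sqrt{\lambda_k}\,\hat v_k^\top\xi$, the true predictor scores at least $(3/2-o_P(1))r$. Each null score is $\chi_r^2$, and exceeds $1.4r$ with probability at most $e^{-r/40}$. Moreover $I^ke^{-r/40}\to0$ for every fixed $k$.

Thus the sum of $p_I(\psi_N)$ and the probability that the true score is below $1.4r$ tends to zero on average over $\vartheta$. Choose for each $N$ a value of $\vartheta$ at which this sum is at most its average. \qed

\subsection{Proof of Theorem \ref{t:exp}}\label{s:exp}

Constants may now depend on the sequence of models, and random limits are in probability. For $\mcA\subset\mcS$ define
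\[
J_\mcA=-\frac12\int\log\det(Q^{-1})_{\mcA\mcA}\,d\mu,\qquad J_\emptyset=0.
\]
We will show that $N^{-1}\log\BF(\mcA)$ and $N^{-1}\log\LR(\mcA)$ both tend to $J_\mcA$. Jacobi's identity for complementary minors gives $J_\mcS-J_{\mcS\setminus\mcT}=\frac12\int\log\det Q_{\mcT\mcT}\,d\mu$. Part 1 then follows from Theorem \ref{t:suff}, and part 2 from \eqref{e:conv} with the minimizing $\mcT$. Since $\BF(\mcA)\le N\LR(\mcA)$ with probability at least $1-1/N$, it is enough to bound $\BF$ from below and $\LR$ from above. \\

\noindent{\bf Step 1 Spectral limits:}
Let $a_k^\top$ be the rows of $U^\top X$, and put
\[
\mu_N=N^{-1}\sum_k\delta_{\lambda_k/N},\qquad\Pi_N=N^{-1}\sum_ka_ka_k^\top\delta_{\lambda_k/N}.
\]
We claim that these converge weakly on $[0,\infty]$ to $\mu$ and to a measure $\Pi$ of total mass $\bI$ with Stieltjes transform $m(\bI+\int\tau\,d\Xi)^{-1}$. Such limits are classical in finite dimensions (Silverstein and Bai, 1995; Ledoit and P\'ech\'e, 2011). We include the argument because $\nu$ may be infinite.

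Fix $x>0$. Rotate $\mbR^N$ so that the first $I_0$ rows of $X$ are $(N\hat\Sigma)^{1/2}$ and the rest vanish, where now $\hat\Sigma=X^\top X/N\to\bI$. Let $Z_0$ be the first $I_0$ rows of the standardized errors, and let $Z$, with columns $z_j$, be the other rows. Block inversion gives
\begin{equation}\label{e:schur}
N^{-1}X^\top(G/N+x)^{-1}X=\hat\Sigma^{1/2}(x\bI+BDB^\top)^{-1}\hat\Sigma^{1/2},
\end{equation}
where $B=\hat\Sigma^{1/2}\Theta+Z_0/\sqrt N$ and $D=\{C^{-1}+Z^\top Z/(Nx)\}^{-1}$.

For a set $J$ of at most two indices let $G_J=N^{-1}\sum_{j\notin J}c_jz_jz_j^\top$, and let $m_N=N^{-1}\tr(G_\emptyset+x)^{-1}$. By interlacing, $m_N$ is within $O(1/N)$ of the Stieltjes transform of $\mu_N$ at $-x$. Another block inversion gives
\begin{equation}\label{e:DJJ}
(D_{JJ})^{-1}=C_J^{-1}+N^{-1}Z_J^\top(G_J+x)^{-1}Z_J.
\end{equation}
The last term is $m_N\bI+O(N^{-1/2})$ in $L^2$, uniformly in $J$. Call it $q_j$ when $J=\{j\}$. By the Sherman--Morrison formula,
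\[
1-\frac{I_0}N-xm_N=\frac1N\sum_j\frac{c_jq_j}{1+c_jq_j}.
\]
Replacing $q_j$ by $m_N$ changes the right side by $O(N^{-1}\sum_j\min(1,c_j/\sqrt N))=o(1)$ in mean. By monotonicity, $m_N$ tends to the unique positive solution $m$ of \eqref{e:mp} at $z=-x$. As $xm\to1$ when $x\to\infty$, the limit $\mu$ has no mass at infinity.

Next we bound $\|D\|$. Choose a constant $c_*$ exceeded by at most $N/2$ of the $c_j$, and split the coordinates into those above $c_*$ and the rest. The remaining $c_j$ sum to $O(N)$. With probability tending to one, the smallest singular value of $Z_1$ is $\gtrsim\sqrt N$ and $\|Z_2C_2^{1/2}\|\lesssim\sqrt N$. Then every $w=(w_1,w_2)$ satisfies $\|w\|\lesssim\|Zw\|/\sqrt N+\|C_2^{-1/2}w_2\|$, so $\|D\|\le K_3$ for a constant $K_3$.

The event $\|D\|\le K_3$ is invariant under $z_j\mapsto-z_j$. Restricted to it, the entries $D_{jk}$ with $j<k$ are therefore orthogonal in $L^2$. By \eqref{e:DJJ} they tend to zero uniformly in $L^2$, and $D_{jj}-c_j/(1+c_jm)$ is $o(1)\min(c_j,1)$ in $L^1$. Since $Z_0$ is independent of $D$,
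\[
BDB^\top=\Theta D\Theta^\top+N^{-1}(\tr D)\bI+o_P(1)\to\int\frac{c\,d\Xi}{1+cm}+(m^{-1}-x)\bI.
\]
Substituting in \eqref{e:schur} proves the claim, and the identities extend analytically in $z$.

We also need two properties of the limits. First, \eqref{e:mp} reads $z=-1/m+\int c(1+cm)^{-1}d\nu$. Its imaginary part gives $\int|\tau|^2d\nu\le1$, and so
\[
|z|\le\frac{1+\nu\{c\ge1/(2|m|)\}^{1/2}}{|m|}+2\int_{c<1/(2|m|)}c\,d\nu.
\]
The right side vanishes as $|m|\to\infty$. Hence $\mu$ has a locally bounded density on $(0,\infty)$. It has no atom at zero, since $\nu(0,\infty)>1$ keeps $m(-x)$ bounded as $x\to0$.

Second, the imaginary part of $m(\bI+\int\tau\,d\Xi)^{-1}$ equals $(\mathrm{Im}\,m)Q^{-1}$. So $Q^{-1}$ is the density with respect to $\mu$ of the absolutely continuous part of $\Pi$. The matrix Cauchy--Schwarz inequality gives $Q\preceq\bI+\Xi[0,\infty]\preceq(1+\kappa)\bI$. \\

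\noindent{\bf Step 2 Lower bound for $\BF$:}
Let $s=|\mcA|$, and note that $N^{-1}\log\phi(\bX_\mcA)\to-\frac s2\log(2\pi e)$. Let $J$ be an interval with $\mu(J)>0$ whose boundary in $[0,\infty]$ carries no mass of $\Pi$. For the bin $b=\{k:\lambda_k/N\in J\}$, Stirling's formula gives
\begin{equation}\label{e:binlimit}
\frac1N\log t(A_b)\to-\frac{\mu(J)}2\Big\{s\log(2\pi e)+\log\det\frac{\Pi_{\mcA\mcA}(J)}{\mu(J)}\Big\}.
\end{equation}
If $\mu(J)=0$, then $n_b=o_P(N)$ and the left side is at least $-o_P(1)$.

Bound $q$ below by the term belonging to a fixed finite partition of $[0,\infty]$ into such intervals, and then refine the partition. The ratios $\Pi(J)/\mu(J)$ converge $\mu$-almost everywhere to $Q^{-1}$. They are at least $(1+\kappa)^{-1}\bI$ and have bounded mean, so their log determinants are uniformly integrable. Thus $N^{-1}\log\BF(\mcA)\ge J_\mcA-o_P(1)$. \\

\noindent{\bf Step 3 Upper bound for $\LR$:}
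Weak convergence alone would not exclude further information at finer scales, so we return to Lemma \ref{l:key}. Fix $\epsilon>0$. On the scale $\lambda/N$ the blocks are fixed intervals. Choose finitely many of them with total $\mu$-mass at least $1-\epsilon$, and divide them into cells of logarithmic length $\delta$. In this step, implied constants may depend on $\epsilon$ but not on $\delta$.

There are $O(1/\delta)$ cells, each of mass $O(\delta)$. At a loss of mass at most $\epsilon$, keep only cells of mass $\gtrsim\delta$. Next form the stretches at level $v=\delta^{1/4}N$. By \eqref{e:stretch} there are $O(\delta^{-1/4})$ of them. Discard the cells within distance $\sqrt\delta$ of an end of a stretch, which loses mass $O(\delta^{1/4})$.

The remaining cells give an admissible family $\mcB$ with $n_b\asymp\delta N$ and $\delta_b\lesssim\delta$. For small $\delta$, Lemma \ref{l:swap} with $r=\sqrt\delta$ gives $o_b\lesssim\delta^{1/4}N$. Therefore
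\[
g_b\lesssim\delta^{5/4}N,\qquad\sum_bg_b^2/n_b\lesssim\sqrt\delta\,N,\qquad n_0/N\le2\epsilon+O(\delta^{1/4})+o_P(1).
\]
By the portmanteau theorem, $\Pi_N(J)\succeq\int_JQ^{-1}d\mu-o_P(1)$ for every cell $J$. Stirling's formula, as in \eqref{e:binlimit}, and the concavity of $\log\det$ then give
\[
\frac1N\log t(A_b)\le-\frac12\int_J\big\{s\log(2\pi e)+\log\det(Q^{-1})_{\mcA\mcA}\big\}\,d\mu+o_P(1).
\]
The integrand is $\mu$-integrable. Insert these bounds in Lemma \ref{l:key}, and let $N\to\infty$, then $\delta\to0$, then $\epsilon\to0$. We obtain $N^{-1}\log\LR(\mcA)\le J_\mcA+o_P(1)$, as required. \qed

\section*{References}
\begingroup\small
\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Barber, R. F., Reimherr, M. and Schill, T. (2017). The function-on-scalar LASSO with applications to longitudinal GWAS. \textit{Electron. J. Stat.} 11.

Barry, D. and Hartigan, J. A. (1992). Product partition models for change point problems. \textit{Ann. Statist.} 20.

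Chen, Y., Goldsmith, J. and Ogden, R. T. (2016). Variable selection in function-on-scalar regression. \textit{Stat} 5.

Dawid, A. P. (1981). Some matrix-variate distribution theory: notational considerations and a Bayesian application. \textit{Biometrika} 68.

Edelman, A. (1988). Eigenvalues and condition numbers of random matrices. \textit{SIAM J. Matrix Anal. Appl.} 9.

Elkayam, N. and Feder, M. (2026). Universal decoding for Gaussian MIMO-ISI: spherical ensembles and symmetric neighborhoods. arXiv:2611.09383.

Fan, Z. and Reimherr, M. (2016). High-dimensional adaptive function-on-scalar regression. arXiv:1610.07507.

Feder, M. and Lapidoth, A. (1998). Universal decoding for channels with memory. \textit{IEEE Trans. Inform. Theory} 44.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. \textit{J. Amer. Statist. Assoc.} 58.

Huleihel, W. and Merhav, N. (2015). Universal decoding for Gaussian intersymbol interference channels. \textit{IEEE Trans. Inform. Theory} 61. arXiv:1403.3786.

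Jin, Y. and Rao, B. D. (2013). Support recovery of sparse signals in the presence of multiple measurement vectors. \textit{IEEE Trans. Inform. Theory} 59. arXiv:1109.1895.

Jirak, M. and Wahl, M. (2023). Relative perturbation bounds with applications to empirical covariance operators. \textit{Adv. Math.} 412.

Ledoit, O. and P\'ech\'e, S. (2011). Eigenvectors of some large sample covariance matrix ensembles. \textit{Probab. Theory Related Fields} 151.

Li, H., Aue, A., Paul, D., Peng, J. and Wang, P. (2020). An adaptable generalization of Hotelling's $T^2$ test in high dimension. \textit{Ann. Statist.} 48.

Meckes, E. (2019). \textit{The Random Matrix Theory of the Classical Compact Groups}. Cambridge University Press.

Merhav, N. (1993). Universal decoding for memoryless Gaussian channels with a deterministic interference. \textit{IEEE Trans. Inform. Theory} 39.

Mirshani, A. and Reimherr, M. (2021). Adaptive function-on-scalar regression with a smoothing elastic net. \textit{J. Multivariate Anal.} 185.

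Obozinski, G., Wainwright, M. J. and Jordan, M. I. (2011). Support union recovery in high-dimensional multivariate regression. \textit{Ann. Statist.} 39.

Orlitsky, A. and Suresh, A. T. (2015). Competitive distribution estimation: why is Good--Turing good. \textit{Advances in Neural Information Processing Systems} 28.

Parodi, A. and Reimherr, M. (2018). Simultaneous variable selection and smoothing for high-dimensional function-on-scalar regression. \textit{Electron. J. Stat.} 12.

Robinson, B. D. and Latimer, V. (2025). Spectrally robust covariance shrinkage for Hotelling's $T^2$ in high dimensions. arXiv:2502.02006.

Scarlett, J. and Cevher, V. (2017). Limits on support recovery with probabilistic models: an information-theoretic framework. \textit{IEEE Trans. Inform. Theory} 63.

Silverstein, J. W. and Bai, Z. D. (1995). On the empirical distribution of eigenvalues of a class of large dimensional random matrices. \textit{J. Multivariate Anal.} 54.

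Vershynin, R. (2018). \textit{High-Dimensional Probability}. Cambridge University Press.
\endgroup

\end{document}
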